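# A Short Proof of a Corrected Recovery Guarantee for the L1-L2 Variant of Tubal Nuclear Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Zhou, Jin and Zhao state an error bound for tensor recovery with an $l_1-\alpha l_2$ variant of the Tubal Nuclear Norm (TNN), under a restricted isometry condition based on the multi-rank. However, the bound is false as printed for every number $d_3\ge2$ of frontal slices. We keep their condition and give a short proof of the bound with an extra factor $\max\{1,\sqrt{3\kappa/2}\}$, where $\kappa>0$ is the coefficient appearing in the condition. This gives the printed conclusion unchanged in the noiseless case and whenever $\kappa\le 2/3$. For every $d_3\ge2$, explicit counterexamples show that the order $\sqrt\kappa$ cannot be improved. The proof uses one tensor singular value decomposition and one orthogonal projection.

## 1 Introduction

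The Restricted Isometry Property (RIP) is a standard route to guarantees for recovering low-rank tensors from noisy linear measurements. Within the tensor Singular Value Decomposition (t-SVD) framework [Kilmer *et al.*, 2013], [Wang *et al.*, 2020] estimate a tensor by minimizing its TNN minus a multiple of its Frobenius norm. Their main result, Theorem 2, bounds the estimation error under a multi-rank RIP. It is stated there without proof, as a tensor counterpart of a matrix result of [Ma *et al.*, 2017].

A detailed proof of a closely related matrix guarantee, with $\alpha=1$ and a different RIP condition, is given in [Li and Zhang, 2023, Theorem 11]. It partitions the error along the singular spaces of the true matrix, invokes additivity of the nuclear norm, and takes a second SVD of a corner block. It then applies a separately proved inequality $(k-\sqrt k)\sigma_k\le\|\cdot\|_*-\|\cdot\|_{\mathrm F}$ for matrices of rank $k$. For the nuclear norm and Schatten quasi-norms, [Oymak *et al.*, 2011] showed that working with the SVD of the error is simpler.

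However, no argument can prove the tensor theorem exactly as printed, because it is false. After recalling the model in §3, we state a correction under the same hypothesis in §4. Its proof in §5 needs no partition along the true singular spaces, no additivity lemma, no second SVD and no special $l_1-l_2$ inequality. The counterexamples in §6 show that the correction has the optimal order when $d_3\ge 2$.

Several ingredients are borrowed. Lemma 1 is the case $p=1$ of the argument for Theorem 3 of [Oymak *et al.*, 2011]. Consecutive blocks and polarization are used as in [Candès, 2008], and cone inequalities with an extra $l_2$ term are standard in $l_1-l_2$ recovery [Yin *et al.*, 2015]. Our extra factor grows like the fourth root of a ratio of ranks. Optimal fourth-root losses were found earlier for sparsity in levels by [Bastounis and Hansen, 2014].

## 2 Notations and Preliminaries

Table 1 collects the notation. All tensors belong to $\mathbb R^{d_1\times d_2\times d_3}$. Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are padded with zeros.

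Table 1: Notation

| Notation | Description |
|---|---|
| $\mathcal T_{[k]}$ | $k$-th frontal slice of $\mathrm{fft}(\mathcal T,[\,],3)/\sqrt{d_3}$ |
| $\nu(\mathcal T)$ | $\sum_k\lVert\mathcal T_{[k]}\rVert_*$ |
| $\langle\mathcal T,\mathcal T'\rangle$ | entrywise inner product |
| $\lVert\cdot\rVert$ | Frobenius or Euclidean norm |

With this scaling, Parseval's identity reads $\langle\mathcal T,\mathcal T'\rangle=\sum_k\operatorname{tr}(\mathcal T_{[k]}^{\mathsf H}\mathcal T'_{[k]})$.

**Definition 1** ([Kilmer *et al.*, 2013]). *The multi-rank of $\mathcal T$ is the vector $(\operatorname{rank}\mathcal T_{[k]})_{k=1}^{d_3}$.*

Multi-ranks are compared entrywise. A family of slices comes from a real tensor exactly when slice $1$ is real and slices $k$ and $d_3+2-k$ are conjugate for $2\le k\le d_3$. A t-SVD amounts to an SVD of every slice, chosen conjugate on conjugate pairs and real on self-conjugate slices.

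## 3 The Model for Tensor Recovery

### 3.1 The Regularizer

**Definition 2** ([Wang *et al.*, 2020]). *For $\alpha>0$, the $\circledast-\alpha\mathrm F$ metric of $\mathcal T$ is $f(\mathcal T)/\sqrt{d_3}$, where*
$$f(\mathcal T):=\nu(\mathcal T)-\alpha\|\mathcal T\|.$$

### 3.2 The Estimator

Let $\mathfrak X$ be a linear map from tensors to $\mathbb R^N$, and let $\mathbf y=\mathfrak X\mathcal L^*+\boldsymbol\xi$ with $\|\boldsymbol\xi\|\le\tau$. Rescaling the objective does not change its minimizers, so the estimator of [Wang *et al.*, 2020] is
$$\hat{\mathcal L}\in\operatorname*{argmin}_{\mathcal L}f(\mathcal L)\quad\text{s.t.}\quad\|\mathbf y-\mathfrak X\mathcal L\|\le\tau.\tag{1}$$

## 4 Statistical Analysis

**Definition 3** (tm-RIP, [Wang *et al.*, 2020]). *The constant $\delta_{\mathbf p}$ is the least $\delta\ge0$ such that*
$$\big|\|\mathfrak X\mathcal T\|^2-\|\mathcal T\|^2\big|\le\delta\|\mathcal T\|^2$$
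*for all $\mathcal T$ of multi-rank at most $\mathbf p$.*

Whenever tensors of multi-rank exactly $\mathbf p$ exist, they are dense in this set and so define the same constant.

Let $\mathcal L^*$ have multi-rank $\mathbf r=(r_1,\dots,r_{d_3})$, and put $R=\|\mathbf r\|_1$. For an integer $s>\alpha^2$ and $\mathbf s=(s,\dots,s)$, write
$$a=\delta_{2\mathbf r+\mathbf s},\qquad b=\delta_{2\mathbf s},\qquad \kappa=\frac{\sqrt{4R+2\alpha^2d_3}}{\sqrt s-\alpha},\qquad \Phi=1-a-\kappa(a+b).$$
The requirement $s>\alpha^2$ is implicit in the source, since otherwise $\kappa$ is negative or undefined. Theorem 2 of [Wang *et al.*, 2020] asserts that $\Phi>0$ implies
$$\|\hat{\mathcal L}-\mathcal L^*\|\le\frac{2\sqrt{1+a}}{\Phi}\,\tau.\tag{2}$$
The corrected statement has the same hypothesis.

**Theorem 1** (Stable recovery). *If $s>\alpha^2$ and $\Phi>0$, then every solution of Problem (1) satisfies*
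$$\|\hat{\mathcal L}-\mathcal L^*\|\le\max\Big\{1,\sqrt{3\kappa/2}\Big\}\,\frac{2\sqrt{1+a}}{\Phi}\,\tau.\tag{3}$$

**Remark 1.** *Eq. (3) coincides with Eq. (2) if $\kappa\le2/3$ or $\tau=0$. In particular, the exact recovery claim of [Wang et al., 2020] holds for every $\kappa>0$.*

The next theorem shows that an extra factor is unavoidable.

**Theorem 2** (Necessity of the correction). *Fix $d_3\ge2$, $\alpha>0$ and an integer $s>\alpha^2$. There is a constant $c=c(d_3,\alpha,s)$ with the following property. For every integer $D\ge1$, there are dimensions $d_1=d_2$ and an instance with $\tau=1$, $a,b\in(0,1)$, $\Phi\ge1/2$ and $\kappa\le cD^2$, in which Problem (1) has a solution and every solution satisfies*
$$\|\hat{\mathcal L}-\mathcal L^*\|>D.$$

**Remark 2.** *In these instances $a\le1/2$, so the right side of Eq. (2) is less than $5$. Thus $D=5$ refutes Eq. (2). Letting $D\to\infty$ shows that the extra factor in Eq. (3) cannot be replaced by one that is $o(\sqrt\kappa)$.*

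## 5 Proof of Stable Recovery

### 5.1 Two Elementary Inequalities

**Lemma 1** ([Oymak *et al.*, 2011]). *For complex matrices $\mathbf L,\mathbf H$ of equal size with $\operatorname{rank}\mathbf L\le r$,*
$$\|\mathbf L+\mathbf H\|_*\ge\|\mathbf L\|_*-\sum_{i\le r}\sigma_i(\mathbf H)+\sum_{i>2r}\sigma_i(\mathbf H).$$

*Proof.* We use two textbook facts [Horn and Johnson, 1991, Chapter 3]. First, the sum of the $r$ largest singular values obeys the triangle inequality, so
$$\sum_{i\le r}\sigma_i(\mathbf L+\mathbf H)\ge\|\mathbf L\|_*-\sum_{i\le r}\sigma_i(\mathbf H).$$
Second, Weyl's inequality gives $\sigma_{i+r}(\mathbf H)\le\sigma_i(\mathbf L+\mathbf H)+\sigma_{r+1}(\mathbf L)=\sigma_i(\mathbf L+\mathbf H)$. Sum this over $i>r$ and add. ∎

**Lemma 2** (cf. [Candès, 2008]). *If $\mathcal T,\mathcal T'$ have multi-ranks at most $\mathbf p,\mathbf p'$, then*
$$|\langle\mathfrak X\mathcal T,\mathfrak X\mathcal T'\rangle-\langle\mathcal T,\mathcal T'\rangle|\le\delta_{\mathbf p+\mathbf p'}\|\mathcal T\|\|\mathcal T'\|.$$

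*Proof.* We may assume both norms are $1$. With $q(\cdot)=\|\mathfrak X(\cdot)\|^2-\|\cdot\|^2$, the left side equals $\frac14|q(\mathcal T+\mathcal T')-q(\mathcal T-\mathcal T')|$. This is at most $\frac14\delta_{\mathbf p+\mathbf p'}(\|\mathcal T+\mathcal T'\|^2+\|\mathcal T-\mathcal T'\|^2)=\delta_{\mathbf p+\mathbf p'}$. ∎

### 5.2 Proof of Theorem 1

Let $\mathcal H=\hat{\mathcal L}-\mathcal L^*$. Both tensors are feasible, so $\|\mathfrak X\mathcal H\|\le2\tau$.

Use a t-SVD to write $\mathcal H=\sum_{j\ge0}\mathcal H_j$. In slice $k$, the piece $\mathcal H_0$ keeps the first $2r_k$ singular triples, and $\mathcal H_1,\mathcal H_2,\dots$ keep consecutive groups of $s$. The pieces are mutually orthogonal. They are real because conjugate slices share the same $r_k$. Put
$$\mathcal A=\mathcal H_0+\mathcal H_1,\qquad\mathcal B=\mathcal H-\mathcal A,\qquad h_j=\|\mathcal H_j\|,\qquad x=\|\mathcal A\|,\qquad S=\sum_{j\ge2}h_j.$$

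**The tail.** For $j\ge1$ and in each slice, every singular value in group $j+1$ is at most the mean of group $j$. Hence $h_{j+1}\le\sum_k\|(\mathcal H_{j+1})_{[k]}\|\le\nu(\mathcal H_j)/\sqrt s$. Also, $f(\hat{\mathcal L})\le f(\mathcal L^*)$ gives $\nu(\hat{\mathcal L})-\nu(\mathcal L^*)\le\alpha\|\mathcal H\|\le\alpha(x+S)$. Summing Lemma 1 over the slices therefore yields
$$\sqrt s\,S\le\sum_{j\ge1}\nu(\mathcal H_j)\le\sum_k\sum_{i\le r_k}\sigma_i(\mathcal H_{[k]})+\alpha(x+S)\le\sqrt R\,h_0+\alpha(x+S).$$
Move $\alpha S$ to the left and apply Cauchy–Schwarz:
$$S\le\frac{\sqrt R\,h_0+\alpha x}{\sqrt s-\alpha}\le\frac\kappa2\sqrt{h_0^2+2x^2}.\tag{4}$$
If $x=0$, then $S=0$ and $\mathcal H=0$, so assume $x>0$. Since $h_0^2+h_1^2=x^2$, Eq. (4) and the AM–GM inequality give
$$S^2\le\tfrac34\kappa^2x^2,\qquad h_0S\le\kappa x^2,\qquad h_1S\le\tfrac\kappa4(h_1^2+h_0^2+2x^2)=\tfrac34\kappa x^2.$$

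**The measurements.** Set $v=\kappa b$, $u=\kappa a+\frac34v$ and $w=\frac34\kappa v$. Apply Lemma 2 to the pairs $(\mathcal H_i,\mathcal H_j)$ with $j\ge2$. Summing over those with $i\le1$, and then over those with $i\ge2$, gives
$$|\langle\mathfrak X\mathcal A,\mathfrak X\mathcal B\rangle|\le(ah_0+bh_1)S\le ux^2,\qquad \|\mathcal B\|^2-\|\mathfrak X\mathcal B\|^2\le bS^2\le wx^2.\tag{5}$$

**The projection.** We have $\|\mathfrak X\mathcal A\|^2\ge(1-a)x^2>0$, so we can write
$$\mathfrak X\mathcal B=t\,\mathfrak X\mathcal A+\mathbf z,\qquad\mathbf z\perp\mathfrak X\mathcal A.$$
By Eq. (5), $|t|\le t_0:=u/(1-a)$, and $t_0<1$ because $\Phi>0$. Pythagoras' theorem and Eq. (5) now give
$$\begin{aligned}
\|\mathfrak X\mathcal H\|^2&\ge(1-t_0)^2\|\mathfrak X\mathcal A\|^2+\|\mathbf z\|^2,\\
\|\mathcal H\|^2&\le(1+w)x^2+\|\mathfrak X\mathcal B\|^2\le\Big(\frac{1+w}{1-a}+t_0^2\Big)\|\mathfrak X\mathcal A\|^2+\|\mathbf z\|^2.
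\end{aligned}$$
The coefficient of $\|\mathfrak X\mathcal A\|^2$ in the second line is at least that in the first. Comparing term by term, we obtain
$$\|\mathcal H\|^2\le\frac{(1-a)(1+w)+u^2}{(1-a-u)^2}\,(2\tau)^2.\tag{6}$$

**The constant.** It remains to express Eq. (6) through $\Phi$. Let $K=\max\{1,\frac32\kappa\}$ and $g=1+\frac12v+\frac9{16}v^2$. From $\kappa a+v<1$ we get
$$u^2=\kappa a\big(\kappa a+\tfrac32v\big)+\tfrac9{16}v^2\le\tfrac32\kappa a+\tfrac9{16}v^2.$$
So the numerator in Eq. (6) is at most
$$1+\tfrac32\kappa\big(a+\tfrac12v\big)+\tfrac9{16}v^2\le K(1+a)g.$$
Since $\Phi\le1-v$, we have $\Phi(1+v)\le1$, and the denominator is
$$\big(\Phi+\tfrac14v\big)^2\ge\Phi^2\big(1+\tfrac14(v+v^2)\big)^2\ge\Phi^2g.$$
Thus $\|\mathcal H\|^2\le K(1+a)(2\tau)^2/\Phi^2$, which is Eq. (3). ∎

**Remark 3.** *The proof applies to every feasible $\hat{\mathcal L}$ with $f(\hat{\mathcal L})\le f(\mathcal L^*)$, whether or not it is a global minimizer.*

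## 6 Counterexamples

We prove Theorem 2. The design shrinks a single direction, spread over many singular values of a slice in which $\mathcal L^*$ vanishes. This barely affects $a$ and $b$, but it amplifies noise in that direction.

**Construction.** Put
$$c_0=\frac{\sqrt{784+2\alpha^2d_3}}{\sqrt s-\alpha},\qquad n=\lceil2s(1+3c_0)\rceil,\qquad m=(nD)^2,\qquad R=(14nD^2)^2.$$
Let $d_1=d_2=3R$, and let $\mathbf J_p$ be the diagonal matrix with $p$ leading ones and zeros elsewhere. Define $\mathcal P$ and $\mathcal Q$ by their nonzero slices:
$$\mathcal Q_{[1]}=\frac{\mathbf J_m}{\sqrt m},\qquad
\begin{cases}\mathcal P_{[2]}=\mathbf J_R/\sqrt R,&d_3=2,\\ \mathcal P_{[2]}=\mathcal P_{[d_3]}=\mathbf J_{R/2}/\sqrt R,&d_3\ge3.\end{cases}$$
These tensors are real and orthonormal. With $\gamma=1/(5D)$, take
$$\mathcal L^*=\mathcal P,\qquad\mathfrak X\mathcal T=\operatorname{vec}\big(\mathcal T-(1-\gamma)\langle\mathcal T,\mathcal Q\rangle\mathcal Q\big),\qquad\boldsymbol\xi=\operatorname{vec}\mathcal Q,\qquad\tau=1.$$
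Then $r_1=0$, $\|\mathbf r\|_1=R$ and $\mathbf y=\operatorname{vec}(\mathcal P+\mathcal Q)$. The feasible set contains $\mathcal P$ and is compact because $\mathfrak X$ is injective. Hence Problem (1) has a solution.

**The hypothesis holds.** We have
$$\|\mathfrak X\mathcal T\|^2=\|\mathcal T\|^2-(1-\gamma^2)\langle\mathcal T,\mathcal Q\rangle^2.$$
If $\operatorname{rank}\mathcal T_{[1]}\le p$, duality of the nuclear and spectral norms gives
$$|\langle\mathcal T,\mathcal Q\rangle|\le\|\mathcal T_{[1]}\|_*/\sqrt m\le\sqrt{p/m}\,\|\mathcal T\|.$$
As $r_1=0$, it follows that $a\le s/m$ and $b\le2s/m<1$. Both are positive, as the tensor whose only nonzero slice is $\mathcal T_{[1]}=\mathbf J_1$ shows. Moreover, $\kappa\le c_0nD^2$, so we may take $c=c_0n$. Finally,
$$1-\Phi\le\frac sm+c_0nD^2\,\frac{3s}m\le\frac{s(1+3c_0)}n\le\frac12.$$

**Every solution is far from the truth.** The tensor $5D\mathcal Q$ has residual $\operatorname{vec}\mathcal P$, so it is feasible. Its objective value is $5D(\sqrt m-\alpha)$.

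Now let $\mathcal T$ be feasible with $\|\mathcal T-\mathcal P\|\le D$. Then $\langle\mathcal T,\mathcal Q\rangle\le D$, so the component of $\mathbf y-\mathfrak X\mathcal T$ along $\operatorname{vec}\mathcal Q$ is $1-\gamma\langle\mathcal T,\mathcal Q\rangle\ge4/5$. The residual has norm at most $1$, so its component $1-\langle\mathcal T,\mathcal P\rangle$ along $\operatorname{vec}\mathcal P$ is at most $3/5$. By duality again,
$$\tfrac25\le\langle\mathcal T,\mathcal P\rangle\le\nu(\mathcal T)/\sqrt R.$$
Since $\sqrt R=14D\sqrt m$ and $\|\mathcal T\|\le D+1$, we conclude that
$$f(\mathcal T)\ge\tfrac{28}5D\sqrt m-\alpha(D+1)>5D(\sqrt m-\alpha)=f(5D\mathcal Q).$$
So no tensor within distance $D$ of $\mathcal L^*$ solves Problem (1). ∎

## 7 Conclusion

Under the condition of [Wang *et al.*, 2020] with $s>\alpha^2$, one t-SVD of the error and one projection give stable recovery. The printed bound holds when $\tau=0$ or $\kappa\le2/3$, and in general after multiplication by $\max\{1,\sqrt{3\kappa/2}\}$. For every $d_3\ge2$ the printed bound can fail, and this factor has the optimal order. We do not determine the largest $\kappa$ for which Eq. (2) always holds, nor whether it holds for all $\kappa$ when $d_3=1$.
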